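# SELF-CONCORDANT BARRIER FUNCTIONS FOR ALL OPEN CONVEX SETS IN HILBERT SPACE: EXISTENCE AND SHORT-STEP COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every nonempty open convex subset of a real Hilbert space has a nondegenerate self-concordant barrier function, in general without a finite barrier parameter. For bounded sets and linear objectives we then find the best worst-case complexity of short-step methods over all such barriers. Let $L_K(\varepsilon)$ be the best bound on the curvature and the third derivative of an $\varepsilon$-approximation of the set $K$. If it is finite for all $\varepsilon$, the optimal number of steps is $\ln(L_K(\varepsilon)/\varepsilon)$, up to absolute factors in the count and in $\varepsilon$ and an additive term for the inner and outer radii. Otherwise no barrier has a finite bound at high accuracy. For linear-quadratic control with Hölder continuous states and a Slater point, we obtain linear convergence under the exact pointwise state constraints. For an $L^2$-neighborhood of box constraints on the control, convergence is arbitrarily slow for every barrier. The results count Newton steps. We do not claim that the barriers are cheap to evaluate.

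## 1. Introduction.

We study which feasible sets in a Hilbert space $X$ can be treated by self-concordant barrier methods, and how fast these methods can be. The model problem is

$$(\mathrm P)\qquad \min_{x\in X}\ -\langle e,x\rangle\quad\text{s.t.}\quad x\in \overline K,$$

where $K\subset X$ is open and convex and $\|e\|=1$. Continuous convex objectives are included by passing to the epigraph.

In $\mathbb R^n$, the universal barrier of Nesterov and Nemirovski [14] provides every convex body with a self-concordant barrier of parameter $O(n)$. The sharp value is $n$; see [11] and [5, 6]. These constructions use Lebesgue measure, and their bounds diverge with $n$. In infinite dimensions, self-concordance has been used when a barrier is given [17] or the constraints are quadratic [9]. The barrier methods for state constraints in [18] and [3] do not rest on self-concordance.

Kruse and Ulbrich [10] develop the Hilbert space theory with two separate notions. A *self-concordant barrier function* satisfies the third-derivative inequality and blows up at the boundary. *Self-boundedness*, that is, a finite parameter, is a further property, and their complexity estimates depend on it. They point out that it is unattainable for pointwise state constraints [10, section 3.3]. Following Tunçel and Nemirovski [19], they therefore replace the feasible set by a smoothed one.

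This separation suggests two questions. Which sets have a self-concordant barrier function if self-boundedness is dropped? And what determines the complexity in its absence? We obtain the following answers.

- Every nonempty open convex subset of a real Hilbert space, separable or not, has a nondegenerate self-concordant barrier function of class $C^\infty$ (Theorem 2.15). This also yields a characterization in Banach spaces (Corollary 2.16).
- For bounded $K$, the complexity is governed by a geometric quantity $L_K(\varepsilon)$ that measures how well $K$ can be smoothed. We prove a lower bound, logarithmic in $L_K$, for all barriers and all short-step methods. If $L_K$ is finite, one barrier matches it, up to constants, for all accuracies and all linear objectives (Theorem 2.20).
- Under the assumptions of [10], the unsmoothed state constrained problem has a barrier for which a feasible short-step method converges r-linearly. The rate is an absolute constant (Theorem 3.2).
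- For an $L^2$-neighborhood of box constraints on the control, no self-concordant barrier gives a rate for short-step methods, and no choice of discrete barriers makes them mesh independent (Theorem 3.5).

We know of no earlier existence theorem of this generality. Like the universal barrier theorem, it does not supply a practical formula; see Remark 3.3.

Several ingredients have predecessors. Convex bodies in separable Hilbert spaces can be approximated by smooth ones [7], but in general not with bounded third derivatives. That obstruction is due to Nemirovskii and Semenov [12] and Wells [21], and Vanderwerff [20] extended it to norms. It underlies our negative results, and our existence proof avoids it by exhausting $K$ nonuniformly. Gluing convex functions by smooth maxima is a device of Azagra [2]; we need a version that preserves self-concordance. The relation between step counts and Riemannian length comes from [15, 16]. Lower bounds of a different kind, for linear programs and barriers with a finite parameter, appear in [1].

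Section 2 contains the construction and the complexity theorem. Section 3 treats the two optimal control problems.

## 2. Self-concordant barrier functions in Hilbert spaces.

The following is assumed throughout this section.

**Assumption 2.1.** $X\ne\{0\}$ is a real Hilbert space, identified with its dual, with closed unit ball $\mathbb B$. The set $K\subset X$ is open and convex, and $0\in K$.

The letter $C$ denotes absolute constants whose values may change. The norm of a symmetric multilinear form on $X$ is its multilinear norm, which equals its supremum over equal unit arguments. We write $h_S(\theta):=\sup_{x\in S}\langle\theta,x\rangle$ and $S^\circ:=\{h_S\le1\}$. The error of $x\in K$ in (P) is
$$\operatorname{gap}(x):=h_K(e)-\langle e,x\rangle .$$

### 2.1. Preliminaries.

**Definition 2.2** (see [10]). A convex, thrice Fréchet differentiable function $f:K\to\mathbb R$ is *self-concordant* iff $|f'''(x)[v,v,v]|\le2\|v\|_x^3$ for all $x\in K$, $v\in X$, where $\|v\|_x:=f''(x)[v,v]^{1/2}$. It is a *barrier function* for $K$ iff $f(x^k)\to\infty$ whenever $x^k\to x\in\partial K$. It is *nondegenerate* iff every $f''(x)$ is invertible. In that case $\|\theta\|_x^*:=\langle\theta,f''(x)^{-1}\theta\rangle^{1/2}$.

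**Lemma 2.3.** *Let $f$ be a self-concordant barrier function for $K$, let $x\in K$, and let $\rho:=\|v\|_x<1$. Then $x+v\in K$, and for all $u\in X$,*
$$(1-\rho)\|u\|_x\le\|u\|_{x+v}\le\frac{\|u\|_x}{1-\rho},\tag{2.1}$$
$$|\langle f'(x+v)-f'(x),u\rangle|\le\frac{\rho}{1-\rho}\|u\|_x.\tag{2.2}$$
*If $f$ is nondegenerate, then*
$$\|e\|_x^*\le\operatorname{gap}(x),\tag{2.3}$$
*and a full Newton step turns a Newton decrement $\lambda=\|f'(x)\|_x^*<1$ into one of size at most $\lambda^2/(1-\lambda)^2$.*

*Proof.* The inclusion and (2.1) are [10, Lemma 2.12], and the last statement is in [10, Lemma 2.21]. For (2.2), integrate $|f''(x+sv)[v,u]|\le\rho(1-s\rho)^{-2}\|u\|_x$ over $s\in[0,1]$. For (2.3), maximize $\langle e,x+v\rangle$ over $\|v\|_x<1$. ∎

**Lemma 2.4.** *Let $F:X\to\mathbb R\cup\{\infty\}$ be convex and thrice differentiable near $x$, and let $A:=F''(x)^{-1}$ exist. Then the conjugate $F^*$ is thrice differentiable near $\theta:=F'(x)$, and*
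$$(F^*)'(\theta)=x,\qquad (F^*)''(\theta)=A,\qquad (F^*)'''(\theta)[v,v,v]=-F'''(x)[Av,Av,Av].$$
*In particular, an inequality $|F'''[v,v,v]|\le C_0F''[v,v]^{3/2}$ passes to $F^*$, and so does $C^\infty$ smoothness.*

*Proof.* Apply the inverse function theorem to $F'$ and differentiate the identity $F^*(F'(x))=\langle F'(x),x\rangle-F(x)$. ∎

### 2.2. Regular bodies.

**Definition 2.5.** A *body* is a closed, bounded, convex set $D$ with $0\in\operatorname{int}D$. Let $p$ be its gauge and $q:=p^2/2$. For $L\ge2$ we call $D$ *$L$-regular* iff $q$ is thrice differentiable on $X\setminus\{0\}$ and
$$L^{-1}I\le q''(x)\le LI,\qquad\|q'''(x)\|\le L/\|x\|\qquad(x\ne0).$$
We call $D$ *smooth* iff $q$ is $C^\infty$ on $X\setminus\{0\}$.

If $D$ is $L$-regular and $s>0$, then $sD$ is $\max\{s^2,s^{-2}\}L$-regular.

**Lemma 2.6.** *If $D$ is $L$-regular, then $D^\circ$ is $L^5$-regular, and it is smooth if $D$ is. Moreover, there is an absolute constant $C_1\ge1$ with the following property. Let $h:=h_D$, $\ell:=L^{C_1}$, $r:=\|\theta\|>0$, and $v=a\theta+w$ with $w\perp\theta$. Then, at $\theta$,*
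$$h\le\ell r,\qquad|h'[w]|\le\ell\|w\|,\qquad\frac{\|w\|^2}{\ell r}\le h''[v,v]\le\frac{\ell\|w\|^2}{r},\tag{2.4}$$
$$|h'''[v,v,v]|\le\Big(3|a|+\ell^2\frac{\|w\|}{r}\Big)h''[v,v].\tag{2.5}$$

*Proof.* The map $q'$ is $L$-Lipschitz and strongly monotone, hence bijective, and $q^*=h^2/2$. Lemma 2.4 and $\|q'(x)\|\le L\|x\|$ give $L^{-1}I\le(q^*)''\le LI$ and $\|(q^*)'''(\theta)\|\le L^5/r$. This proves the first assertion.

Since $h^2=(q^*)''[\theta,\theta]$, we have $L^{-1/2}r\le h\le L^{1/2}r$. The chain rule and homogeneity then give $\|h^{(i)}(\theta)\|\le L^Cr^{1-i}$ for $i\le3$. Homogeneity also gives $h''[\theta,\cdot]=0$ and $h'''[\theta,\cdot,\cdot]=-h''$, so
$$h''[v,v]=h''[w,w],\qquad h'''[v,v,v]=h'''[w,w,w]-3ah''[w,w].$$
The vector $\tilde v:=v-(h'[v]/h)\theta$ satisfies $h'[\tilde v]=0$ and $\|\tilde v\|\ge\|w\|$. Hence $h\cdot h''[v,v]=(q^*)''[\tilde v,\tilde v]\ge\|w\|^2/L$. This proves (2.4). Finally, $|h'''[w,w,w]|\le\ell\|w\|^3/r^2\le\ell^2(\|w\|/r)h''[v,v]$, which gives (2.5). ∎

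**Lemma 2.7.** *Let $\psi:X\to\mathbb R$ be convex and thrice differentiable, let $\Lambda\ge2$, and set $D:=\{\psi\le0\}$. Suppose that $\psi(0)\le-1/\Lambda$ and $D\subset\Lambda\mathbb B$, and that on $D$ we have $\psi''\ge\Lambda^{-1}I$ and $\|\psi^{(i)}\|\le\Lambda$ for $i=1,2,3$. Then $D$ is $\Lambda^C$-regular. It is smooth if $\psi$ is $C^\infty$.*

*Proof.* For $z\in\partial D$, convexity gives $\Lambda^{-1}\le\psi'(z)[z]\le\Lambda^2$. The implicit function theorem applied to $\psi(x/p(x))=0$ yields
$$p'(x)=\frac{\psi'(z)}{\psi'(z)[z]},\qquad z=\frac{x}{p(x)}.$$
Differentiate twice more and put $x=z$. The first three derivatives of $p$ at $z$ are fixed polynomial expressions in $z$, $\psi'(z)$, $\psi''(z)$, $\psi'''(z)$, and $1/\psi'(z)[z]$. So their norms are at most $\Lambda^C$. In particular, $p''(z)[v,v]=\psi''(z)[w,w]/\psi'(z)[z]$ with $w:=v-p'(z)[v]z$. Therefore
$$q''(z)[v,v]\ge p'(z)[v]^2+\Lambda^{-3}\|w\|^2\ge\frac{\|v\|^2}{2\Lambda^3}.$$
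Homogeneity extends these bounds to $X\setminus\{0\}$. ∎

### 2.3. Exhaustion by regular bodies.

Fix an orthonormal basis, so that $X=\ell^2(\Gamma)$. Although Lipschitz functions on $X$ cannot always be smoothed with bounded third derivative, functions that are Lipschitz for $\|\cdot\|_\infty$ can. The estimate of a squared bump by Plancherel's theorem is borrowed from [8]. For related approximation results on $c_0(\Gamma)$, see [4].

**Lemma 2.8.** *Let $\sigma:X\to\mathbb R$ be convex and $m$-Lipschitz for $\|\cdot\|_\infty$, and let $\eta>0$. There is a convex $C^\infty$ function $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le\eta$ whose derivatives of each order $k\ge1$ are bounded on $X$.*

*Proof.* Choose an even $\varphi\in C_c^\infty(-\eta/m,\eta/m)$ with $\int\varphi^2=1$. For finite $A\subset\Gamma$ let $P_A$ be the coordinate projection, $\Phi(\xi):=\prod_{i\in A}\varphi(\xi_i)$, and
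$$\sigma_A(\theta):=\int_{\mathbb R^A}\sigma(P_A\theta+\xi)\Phi(\xi)^2\,d\xi .$$
This function is convex and $C^\infty$, and $|\sigma_A-\sigma\circ P_A|\le\eta$. Let $\partial$ denote differentiation in the direction $P_Av$. For $k\ge1$ we have $\int\partial^k(\Phi^2)=0$, so we may subtract $\sigma(P_A\theta)$ under the integral. This gives
$$|\sigma_A^{(k)}(\theta)[v,\dots,v]|\le\eta\|\partial^k(\Phi^2)\|_{L^1}\le\eta\sum_{j=0}^k\binom kj\|\partial^j\Phi\|_{L^2}\|\partial^{k-j}\Phi\|_{L^2}.$$
Let $\zeta,\zeta_i$ be independent with density $|\hat\varphi|^2$. They are symmetric and have all moments. By Plancherel's theorem, Khintchine's inequality, and Jensen's inequality,
$$\|\partial^j\Phi\|_{L^2}^2=\mathbb E\Big(\sum_{i\in A}v_i\zeta_i\Big)^{2j}\le(2j-1)!!\,\mathbb E\Big(\sum_{i\in A}v_i^2\zeta_i^2\Big)^j\le(2j-1)!!\,\mathbb E\zeta^{2j}\,\|v\|^{2j}.$$
Hence $\|\sigma_A^{(k)}\|\le c_k$ for $k\ge1$, with $c_k$ independent of $A$.

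Take an ultrafilter that refines the order filter on the finite subsets of $\Gamma$. For $k\ge0$ let $T_k$ be the pointwise limit of $\sigma_A^{(k)}$ along it. Taylor's estimate passes to the limit:
$$\|T_k(\theta+v)-T_k(\theta)-T_{k+1}(\theta)[v,\cdot]\|\le c_{k+2}\|v\|^2/2 .$$
Thus $\tilde\sigma:=T_0$ is convex and $C^\infty$ with derivatives $T_k$. Since $P_A\theta\to\theta$, we have $|\tilde\sigma-\sigma|\le\eta$. ∎

**Lemma 2.9.** *If $4\mathbb B\subset K$, there are smooth regular bodies $2\mathbb B=E_0\subset E_1\subset\cdots$ with union $K$.*

*Proof.* For $m\ge1$ set
$$S_m:=\{x\in K:\|x\|_1\le m\},\qquad V_m:=\overline{\operatorname{conv}}(4\mathbb B\cup S_m)\subset\overline K.$$
The bodies $V_m$ increase, and they cover $K$. Indeed, given $x\in K$, choose $s\in(0,1)$ with $x/s\in K$ and a finitely supported $y\in K$ with $\|x-sy\|\le4(1-s)$. Then $x\in sy+(1-s)4\mathbb B$.

The function $\sigma:=h_{S_m}$ is $m$-Lipschitz for $\|\cdot\|_\infty$, and $h_{V_m}=\max\{\sigma,4\|\cdot\|\}$. For $\eta<1/3$ take $\tilde\sigma$ from Lemma 2.8 and put
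$$\psi(\theta):=\eta\ln\big(e^{\tilde\sigma(\theta)/\eta}+e^{16\|\theta\|^2/\eta}\big)+16\eta\|\theta\|^2-1 .$$
With $M:=\max\{\sigma,16\|\cdot\|^2\}$ we have $M-\eta-1\le\psi\le(1+\eta)M+2\eta-1$. Hence
$$(1-3\eta)V_m^\circ\subset\{\psi\le0\}\subset(1+\eta)V_m^\circ .$$
By Lemmas 2.7 and 2.6, the polar of $\{\psi\le0\}$ is smooth and regular. For small $\eta$, a dilate $E_m$ of this polar satisfies
$$(1-2^{-m})V_m\subset E_m\subset(1-2^{-m-1})V_m.$$
These bodies increase, contain $2\mathbb B$, and lie in $K$. They cover $K$ because every $x\in K$ lies in $sV_m$ for some $s<1$ and all large $m$. ∎

### 2.4. Construction of the barrier.

**Definition 2.10.** Let $L_n:=16^{2^n}$. A *chain* for $K$ is a sequence of $L_n$-regular bodies $D_n$, $n\ge0$, with union $K$, such that $D_0=\mathbb B$ and $(1+1/L_n)D_{n-1}\subset D_n$ for $n\ge1$.

We construct the conjugate of the barrier. As $\|\theta\|$ grows, it switches from the support function of $D_{n-1}$ to that of $D_n$. The next lemma provides a switch that preserves self-concordance and adds only a logarithmic length to the central path.

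**Lemma 2.11.** *For $b\ge8$ there is a convex $\phi\in C^\infty(\mathbb R)$ with $\phi(s)=0$ for $s\le b$ and $\phi(s)=s-2b$ for $s\ge3b$, such that*
$$\sqrt{\phi''}\le C\big(\min\{\phi',1-\phi'\}+b^{-1}\big),\qquad|\phi'''|\le C\big((\phi'')^{3/2}+b^{-3}\big),\qquad\int\sqrt{\phi''}\le C\ln b.\tag{2.6}$$

*Proof.* Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $\phi$ vanish on $(-\infty,b]$ and satisfy
$$\phi''(2b+s)=\frac{\nu\,\chi(s/b)}{1+s^2},$$
where $\nu\in[1/\pi,2/\pi]$ is chosen so that $\int\phi''=1$. By symmetry, $\phi(s)=s-2b$ for $s\ge3b$. The integral bound is immediate. For $|s|\ge b/8$ we have $\sqrt{\phi''}\le C/b$ and $|\phi'''|\le C/b^3$ at $2b+s$. For $|s|\le b/8$ we have $|\phi'''|\le2\nu^{-1/2}(\phi'')^{3/2}$ and
$$\min\{\phi',1-\phi'\}\ge\int_{|s|}^{2|s|+1}\frac{\nu\,dt}{1+t^2}\ge\frac{1}{C\sqrt{1+s^2}}.\qquad∎$$

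Fix a chain. With $C_1$ from Lemma 2.6, set
$$h_n:=h_{D_n},\quad\Delta_n:=h_n-h_{n-1},\quad\ell_n:=L_n^{C_1},\quad r_n:=\ell_n^5,\quad b_n:=\ell_n^6 .$$
Let $\phi_n$ be the function of Lemma 2.11 for $b=b_n$. Writing $r=\|\theta\|$, define
$$g(\theta):=\gamma(r)+\sum_{n\ge1}\phi_n(\Delta_n(\theta)),\qquad\gamma(r):=\sqrt{1+r^2}-\ln\big(1+\sqrt{1+r^2}\big).\tag{2.7}$$

The chain conditions give $r/\ell_n\le\Delta_n\le\ell_nr$. Hence the $n$th summand vanishes for $r\le r_n$ and equals $\Delta_n-2b_n$ for $r\ge3\ell_n^7$. So the sum is finite on bounded sets, and $g$ is thrice differentiable on $X$.

Put $\omega(r):=\gamma(r)-r$. Since $3\ell_k^7<\ell_k^{10}=r_{k+1}$, near every $\theta$ with $r_n\le r<r_{n+1}$ we have
$$g=h_{n-1}+\phi_n\circ\Delta_n+\omega(\|\cdot\|)+\text{const}.\tag{2.8}$$
From $\omega'(r)=\sqrt{1+r^{-2}}-1-r^{-1}$ we obtain, for $r\ge2$,
$$-1/r\le\omega'\le0,\qquad\tfrac12\le r^2\omega''\le1,\qquad|\omega'''|\le Cr^{-3}.\tag{2.9}$$

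**Lemma 2.12.** *For all $\theta\in X$, the operator $g''(\theta)$ is positive and invertible. There is an absolute constant $C_0\ge2$ with $|g'''(\theta)[v,v,v]|\le C_0\,g''(\theta)[v,v]^{3/2}$ for all $\theta,v$.*

*Proof.* For $r<r_1$ we have $g=\gamma(\|\cdot\|)$. Up to a constant, this is the conjugate of $-\ln(1-\|x\|^2)$, which is nondegenerate and self-concordant [10, Lemma 2.15]. So Lemma 2.4 applies.

Now let $r_n\le r<r_{n+1}$, and drop the index of $\ell_n,b_n,\phi_n,\Delta_n$. Write $v=a\theta+w$ with $w\perp\theta$, and set
$$\tau:=\phi'(\Delta(\theta))\in[0,1],\qquad Q_0:=h_{n-1}''[v,v],\qquad Q_1:=h_n''[v,v],$$
$$Q:=(1-\tau)Q_0+\tau Q_1,\qquad P:=\phi''\,\Delta'[v]^2,\qquad N:=(Q+P+a^2)^{1/2}.$$
By (2.4) and $r\ge\ell^5$,
$$Q\ge\frac{\|w\|^2}{\ell r},\qquad Q_0,Q_1\le\ell^2Q,\qquad\frac{\|w\|}{r}\le\ell^{-2}\sqrt Q.\tag{2.10}$$
Hence (2.8) and (2.9) give
$$g''[v,v]=Q+P+r^2\omega''a^2+\omega'\frac{\|w\|^2}{r}\ge\frac{N^2}{2}.$$
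In particular $g''(\theta)$ is coercive. It remains to show $|g'''[v,v,v]|\le CN^3$. By (2.8), this derivative has four parts.

(a) The part $(1-\tau)h_{n-1}'''[v,v,v]+\tau h_n'''[v,v,v]$ has modulus at most $(3|a|+\sqrt Q)Q\le4N^3$, by (2.5) and (2.10).

(b) The part $3\phi''\Delta'[v](Q_1-Q_0)$ has modulus at most
$$3\sqrt P\sqrt{\phi''}\,(Q_0+Q_1)\le CN\big(\min\{\tau,1-\tau\}+b^{-1}\big)(Q_0+Q_1)\le CN(1+2\ell^2/b)Q\le CN^3.$$

(c) The part $\phi'''\Delta'[v]^3$ vanishes unless $\Delta\le3b$. In that case $r\le3\ell b$, so
$$|\Delta'[v]|\le|a|\Delta+2\ell\|w\|\le3bN+2\ell^{-1}rN\le9bN.$$
By (2.6), this part has modulus at most $C(P^{3/2}+N^3)\le CN^3$.

(d) The third derivative of $\omega(\|\cdot\|)$ has norm at most $Cr^{-3}$ by (2.9). Since $\|v\|/r\le|a|+\|w\|/r\le2N$, it contributes at most $CN^3$. ∎

**Lemma 2.13.** *Let $\kappa:=C_0^2/4$. Then $f:=\kappa g^*$ is a nondegenerate self-concordant barrier function for $K$ with $f'(0)=0$. It is $C^\infty$ if all $D_n$ are smooth.*

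*Proof.* For $s\ge0$ we have $\max\{0,s-2b_k\}\le\phi_k(s)\le s$. Also $\omega(r)\ge-\ln(2+r)$. Thus, for $x\in D_n$,
$$g(\theta)-\langle x,\theta\rangle\ge\Delta_{n+1}(\theta)-\ln(2+r)-2\sum_{k\le n+1}b_k .$$
The right-hand side tends to infinity with $r$. So the convex function on the left attains its minimum, and $x=g'(\theta)$ for some $\theta$. By Lemmas 2.4 and 2.12, $f$ is nondegenerate and self-concordant on $K$, with the stated smoothness. From $g'(0)=0$ we get $f'(0)=0$.

Let $x\in\partial K$. Choose a unit vector $\theta$ with $\langle\theta,x\rangle=h_K(\theta)$. For $t>0$,
$$g(t\theta)\le\omega(t)+t\sup_nh_n(\theta)=\omega(t)+t\langle\theta,x\rangle .$$
Hence $g^*(x)\ge\sup_{t>0}(-\omega(t))=\infty$. Since $g^*$ is lower semicontinuous on $X$, the barrier property follows. ∎

We call $f$ the *barrier of the chain*. Any exhaustion by regular bodies can be slowed down to a chain.

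**Lemma 2.14.** *Let $2\mathbb B=E_0\subset E_1\subset\cdots$ have union $K$, where $E_m$ is $\Lambda_m$-regular and $\Lambda_0=4$. Then $K$ has a chain consisting of dilates of the $E_m$. Moreover, for every $m$ there is $n\ge1$ with*
$$D_n\supset(1-1/L_n)E_m,\qquad L_n\ge2^{m+2},\qquad\ln L_n\le C\ln(2^m\Lambda_m).$$

*Proof.* For $n\ge1$ let $m(n)$ be the largest $m$ with $2^{m+2}\Lambda_m\le L_n$. It is nondecreasing and tends to infinity. Put $D_0:=\mathbb B$ and $D_n:=(1-1/L_n)E_{m(n)}$. Then $D_n$ is $L_n$-regular. The inclusion in Definition 2.10 is clear for $n=1$. For $n\ge2$ it follows from $(1+1/L_n)(1-1/L_{n-1})\le1-1/L_n$. Since $K$ is open, the union is $K$. Given $m$, take the least $n\ge1$ with $2^{m+2}\Lambda_m\le L_n$ and use $L_n=L_{n-1}^2$. ∎

**Theorem 2.15.** *Every nonempty open convex subset of a real Hilbert space has a nondegenerate self-concordant barrier function of class $C^\infty$.*

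*Proof.* After a translation and a dilation, $4\mathbb B\subset K$. Apply Lemmas 2.9, 2.14, and 2.13. ∎

**Corollary 2.16.** *A nonempty open convex subset $W$ of a real Banach space $V$ has a (possibly degenerate) self-concordant barrier function iff $W=T^{-1}(\tilde W)$ for a bounded linear map $T$ into a Hilbert space and an open convex set $\tilde W$.*

*Proof.* If $f$ is a self-concordant barrier function for $\tilde W$, then $f\circ T$ is one for $W$. Conversely, let $f$ be one for $W$, and assume $0\in W$ after a translation. Let $T$ be the canonical map of $V$ into its Hausdorff completion for the seminorm $f''(0)[v,v]^{1/2}$. The inclusion in Lemma 2.3, applied on lines, shows that the gauge $p$ of $W$ satisfies $p(v)\le\|Tv\|$. Since $p$ is sublinear, $p=\tilde p\circ T$ for a continuous convex $\tilde p$. Take $\tilde W:=\{\tilde p<1\}$. ∎

### 2.5. Barrier methods.

#### 2.5.1. A short-step method.

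We use the standard adaptive update of $t=1/\mu$ (see [13, section 4.2]), which does not involve a barrier parameter.

> **Algorithm ASM** (adaptive short-step method)
>
> Input: a nondegenerate self-concordant barrier function $f$ for $K$ with $f'(0)=0$, and a unit vector $e$.
>
> Set $x^0:=0$ and $t_0:=0$.
>
> FOR $k=0,1,2,\dots$:
>
> Set $t_{k+1}:=t_k+1/(8\|e\|_{x^k}^*)$ and $x^{k+1}:=x^k-f''(x^k)^{-1}\big(f'(x^k)-t_{k+1}e\big)$.

**Lemma 2.17.** *Let $f$ be the barrier of a chain, and let $h_K(e)<\infty$. Then ASM generates $(x^k)\subset K$ with $\|x^{k+1}-x^k\|_{x^k}\le1/4$. For every $n\ge1$,*
$$k\ge C\ln L_n\quad\Longrightarrow\quad\operatorname{gap}(x^k)\le\tfrac87\big(h_K(e)-h_n(e)+1/L_n\big).$$
*In particular, $\operatorname{gap}(x^k)\to0$.*

*Proof.* Put $\theta^k:=f'(x^k)$. Suppose that $\|\theta^k-t_ke\|_{x^k}^*\le1/9$, which is true for $k=0$. Then
$$\|\theta^k-te\|_{x^k}^*\le\tfrac19+\tfrac18<\tfrac14\qquad(t_k\le t\le t_{k+1}).\tag{2.11}$$
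Lemma 2.3 for $f-t_{k+1}\langle e,\cdot\rangle$ gives $x^{k+1}\in K$ and the bound $1/9$ at step $k+1$. This proves the first assertion.

The function $G:=f^*=\kappa g(\cdot/\kappa)$ is self-concordant on $X$, and its local norm at $\theta^k$ is $\|\cdot\|_{x^k}^*$. The central path is $\bar x(t):=G'(te)$. By (2.1) for $G$ and (2.11),
$$\int_{t_k}^{t_{k+1}}G''(te)[e,e]^{1/2}\,dt\ge\tfrac34\cdot\tfrac18 .$$
On the other hand, for $0\le t\le r_{n+1}$, formula (2.7) gives
$$g''(te)[e,e]=\gamma''(t)+\sum_{i\le n}\phi_i''(t\Delta_i(e))\Delta_i(e)^2,\qquad\gamma''(t)\le\frac1{1+t^2}.$$
With $T:=\kappa r_{n+1}$ we obtain from (2.6)
$$\int_0^TG''(te)[e,e]^{1/2}\,dt\le C\Big(\ln r_{n+1}+\sum_{i\le n}\ln b_i\Big)\le C\ln L_n .$$
Hence $t_k\ge T$ for $k\ge C\ln L_n$. Since $\langle e,\bar x(t)\rangle$ increases with $t$, for such $k$ we have
$$\langle e,\bar x(t_k)\rangle\ge h_n(e)+\omega'(r_{n+1})\ge h_n(e)-1/L_n .$$
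Finally, (2.2) for $G$ and (2.3) yield $\langle e,\bar x(t_k)-x^k\rangle\le\frac18\|e\|_{x^k}^*\le\frac18\operatorname{gap}(x^k)$. The last two estimates give the claim. ∎

#### 2.5.2. Optimal complexity.

From now on $K$ is bounded.

**Definition 2.18.** For $\varepsilon\in(0,1)$ let
$$L_K(\varepsilon):=\inf\{L\ge2:\ (1-\varepsilon)K\subset D\subset\overline K\text{ for some $L$-regular body }D\}.$$
Let $f$ be a self-concordant barrier function for $K$. A *short-step sequence* is a sequence with $x^0=0$ and $\|x^{k+1}-x^k\|_{x^k}\le1/2$ for all $k$. Let $N_f(\varepsilon)$ be the least $N$ such that, for every unit vector $e$, some short-step sequence satisfies $\operatorname{gap}(x^N)\le\varepsilon\operatorname{gap}(0)$. Both quantities may be infinite.

The steps in this definition may be chosen with full knowledge of the solution. A lower bound for $N_f$ therefore applies to every short-step method started at $0$.

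**Lemma 2.19.** *Let $K\subset R\mathbb B$, and let $f$ be a self-concordant barrier function for $K$ with $f(0)=0$ and $f'(0)=0$. Extend $f$ by $+\infty$, and for $t>0$ put $F_t(\theta):=f^*(t\theta)/t$.*

1. *$F_t$ is convex and thrice differentiable on $X$, with $F_t\le h_K$, $\|F_t'\|\le R$, $\|F_t''\|\le tR^2$, and $\|F_t'''\|\le2t^2R^3$.*
2. *Every short-step sequence satisfies $f(x^k)\le2^k$ and $\operatorname{gap}(x^k)\ge2^{-k}\operatorname{gap}(0)$.*
3. *If $N:=N_f(\varepsilon)<\infty$, then $F_t\ge(1-\varepsilon)h_K-2^N/t$.*

*Proof.* (1) If $\|v\|_x<1$, then $x\pm v\in K$ and so $\|v\|\le R$. Thus $f''\ge R^{-2}I$. The extended function $f$ is convex and lower semicontinuous with bounded domain. So $f-\langle\theta,\cdot\rangle$ attains its minimum for each $\theta$, that is, $f'(K)=X$. Lemma 2.4 now gives the derivative bounds, and $f\ge0$ gives $F_t\le h_K$.

(2) Let $\lambda_k:=\|f'(x^k)\|_{x^k}^*$. By (2.2), $\|f'(x^{k+1})\|_{x^k}^*\le\lambda_k+1$. By (2.1), $\lambda_{k+1}\le2\lambda_k+2$, so $\lambda_k\le2^{k+1}-2$. Convexity gives
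$$f(x^{k+1})-f(x^k)\le f'(x^{k+1})[x^{k+1}-x^k]\le(\lambda_k+1)/2\le2^k,$$
and summation proves the first bound. By (2.3), each step removes at most half of the gap.

(3) For $\theta\ne0$ take the point $x^N$ that belongs to $e=\theta/\|\theta\|$, and use $f^*(t\theta)\ge t\langle\theta,x^N\rangle-f(x^N)$. ∎

**Theorem 2.20.** *Let $R^{-1}\mathbb B\subset K\subset R\mathbb B$ with $R\ge2$.*

1. *For every self-concordant barrier function $f$ for $K$ and every $\varepsilon\in(0,1/3)$,*
$$N_f(\varepsilon)\ge\frac1C\ln\frac{L_K(3\varepsilon)}{\varepsilon}-\ln R .$$
2. *Suppose that $L_K$ is finite on $(0,1)$. Then $K$ has a nondegenerate self-concordant barrier function for which ASM generates short-step sequences and, for all unit vectors $e$ and all $\varepsilon\in(0,1)$,*
$$k\ge C\ln\frac{R\,L_K(\varepsilon/6)}{\varepsilon}\quad\Longrightarrow\quad\operatorname{gap}(x^k)\le\varepsilon\operatorname{gap}(0).$$

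*Proof.* (1) Assume $N:=N_f(\varepsilon)<\infty$. Subtracting an affine function does not change $N_f$, so Lemma 2.19 applies. Let $t:=2^N/\varepsilon$ and
$$\psi(\theta):=F_t(\theta)+\varepsilon R^{-2}\|\theta\|^2-1,\qquad P:=\{\psi\le0\}.$$
We have $(1-\varepsilon)h_K-\varepsilon\le F_t\le h_K$ and $\|\theta\|\le Rh_K(\theta)$. Hence
$$(1-\varepsilon)K^\circ\subset P\subset\frac{1+\varepsilon}{1-\varepsilon}K^\circ\subset2R\mathbb B .$$
Lemma 2.7 applies to $\psi$ with $\Lambda=(tR)^C$. By Lemma 2.6, $D:=(1-\varepsilon)P^\circ$ is $(tR)^C$-regular. It satisfies $(1-3\varepsilon)K\subset D\subset\overline K$, because $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$. Lemma 2.19(2) gives $1/\varepsilon\le2^N$. Thus $L_K(3\varepsilon)/\varepsilon\le(2^NR)^C$.

(2) ASM commutes with dilations, and a dilation by $8R$ multiplies $L_K$ by at most $64R^2$. So it suffices to prove the claim, without the factor $R$, when $8\mathbb B\subset K$.

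For $m\ge1$ choose a $2L_K(2^{-m})$-regular body $E_m'$ between $(1-2^{-m})K$ and $\overline K$. Set $E_m:=(1-2^{-m})E_m'$ and $E_0:=2\mathbb B$. For $m\ge1$, the body $E_m$ is $8L_K(2^{-m})$-regular, and
$$(1-2^{-m})^2\overline K\subset E_m\subset(1-2^{-m})\overline K\subset E_{m+1}.$$
Let $f$ be the barrier of the chain from Lemma 2.14. Given $\varepsilon$, choose $m$ with $\varepsilon/6<2^{-m}\le\varepsilon/3$, and take $n$ from that lemma. Then $\ln L_n\le C\ln(L_K(\varepsilon/6)/\varepsilon)$. For $k\ge C\ln L_n$, Lemma 2.17 and $h_K(e)\ge1$ give
$$\operatorname{gap}(x^k)\le\tfrac87\big(2\cdot2^{-m}+2/L_n\big)h_K(e)\le3\cdot2^{-m}h_K(e)\le\varepsilon\operatorname{gap}(0).\qquad∎$$

**Corollary 2.21.** *A bounded $K$ has a self-concordant barrier function with $N_f(\varepsilon)<\infty$ for all $\varepsilon$ iff $L_K(\varepsilon)<\infty$ for all $\varepsilon$. It has one with $N_f(\varepsilon)=O(\ln(1/\varepsilon))$ as $\varepsilon\to0$ iff $L_K(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

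## 3. Application to optimal control.

### 3.1. State constraints.

The reduced problem of [10] has the form
$$\min_{u\in U}\ \hat j(u)\quad\text{s.t.}\quad y(u)\ge y_a\ \text{ in }\overline\Omega .$$
Here $U$ is a Hilbert space, and $\hat j$ is continuous and quadratic with $\hat j''\ge\alpha I$, $\alpha>0$. The bounded domain $\Omega\subset\mathbb R^d$ satisfies the cone condition. The map $y:U\to C^{0,\beta}(\overline\Omega)$ is continuous and affine, $\beta>0$, and $y_a\in C^{0,\beta}(\overline\Omega)$. There is $u^\circ$ with $y(u^\circ)-y_a\ge\tau^\circ>0$. Let $\bar u$ be the solution.

Put $\bar s:=\hat j(u^\circ)+2$, $X:=U\times\mathbb R$, and
$$K:=\{(u,s):\ y(u)>y_a\text{ in }\overline\Omega,\ \ \hat j(u)<s<\bar s\}.$$
This set is open, bounded, and convex. We move the origin to $(u^\circ,\bar s-1)$ and fix $R$ as in Theorem 2.20. Constants $c$ may depend on the problem data.

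**Lemma 3.1.** *We have $L_K(\varepsilon)\le(c/\varepsilon)^C$ for all $\varepsilon\in(0,1)$.*

*Proof.* We use the smoothed minimum
$$\min\nolimits_\eta(z):=-\eta\ln\Big(\frac1{|\Omega|}\int_\Omega e^{-z/\eta}\Big).$$
On bounded subsets of $C^{0,\beta}(\overline\Omega)$ it differs from $\min z$ by at most $c\eta(1+|\ln\eta|)$ [10, Lemma 3.20]. It is concave. For $i=1,2,3$, its $i$th derivative on $C(\overline\Omega)$ has norm at most $C\eta^{1-i}$. Indeed, up to the factor $\pm\eta^{1-i}$, these derivatives are the mean, variance, and third central moment of the direction under the probability density proportional to $e^{-z/\eta}$; cf. [10, Lemma 3.10].

We have $K=\{\Psi<0\}$ for the convex function
$$\Psi(u,s):=\max\{-\min(y(u)-y_a),\ \hat j(u)-s,\ s-\bar s\}.$$
At the new origin, $\Psi\le-\tau$ with $\tau:=\min\{\tau^\circ,1\}$. For $\eta\le1$, the convex function
$$\Psi_\eta(u,s):=\eta\ln\big(e^{-\min_\eta(y(u)-y_a)/\eta}+e^{(\hat j(u)-s)/\eta}+e^{(s-\bar s)/\eta}\big)$$
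satisfies $|\Psi_\eta-\Psi|\le c\eta(1+|\ln\eta|)$ and $\|\Psi_\eta^{(i)}\|\le c\eta^{1-i}$, $i=1,2,3$, on $\overline K$.

Since $L_K$ is nonincreasing, it suffices to treat small $\varepsilon$. Then $\eta:=\varepsilon^2$ gives $|\Psi_\eta-\Psi|\le\varepsilon\tau/4$ on $\overline K$. Set
$$\psi(x):=\Psi_\eta(x)+\frac{\varepsilon\tau}2+\frac{\varepsilon\tau}{4R^2}\|x\|^2 .$$
On $(1-\varepsilon)K$, convexity gives $\Psi\le-\varepsilon\tau$ and hence $\psi\le0$. Moreover, $\psi(0)\le-\tau/4$ and $\psi>0$ on $\partial K$. Thus $(1-\varepsilon)K\subset\{\psi\le0\}\subset K$, and Lemma 2.7 applies with $\Lambda=c\varepsilon^{-4}$. ∎

**Theorem 3.2.** *There is an absolute constant $\varrho\in(0,1)$ with the following property. Under the assumptions of this subsection, $K$ has a nondegenerate self-concordant barrier function for which ASM satisfies $\operatorname{gap}(x^k)\le c\varrho^k$ for all $k$ and all unit vectors $e$. For $e=(0,-1)$, the iterates $(u^k,s^k)$ satisfy $y(u^k)>y_a$ in $\overline\Omega$ and*
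$$\frac\alpha2\|u^k-\bar u\|_U^2\le\hat j(u^k)-\hat j(\bar u)\le c\varrho^k .$$

*Proof.* By Theorem 2.20(2) and Lemma 3.1, $k\ge C\ln(c/\varepsilon)$ implies $\operatorname{gap}(x^k)\le\varepsilon R$. Since the gap never exceeds $2R$, this gives the first claim with $\varrho=\exp(-1/C)$. Convex combinations of $\bar u$ and $u^\circ$ show that $\inf_Ks=\hat j(\bar u)$. Hence, for $e=(0,-1)$,
$$\hat j(u^k)-\hat j(\bar u)\le s^k-\hat j(\bar u)=\operatorname{gap}(x^k).$$
The remaining inequality follows from strong convexity and the optimality of $\bar u$. ∎

**Remark 3.3.** The linear convergence in [10, Theorem 3.30] is to the solution of a smoothed problem, and the iterates may violate the state constraints. In Theorem 3.2 they are feasible and converge to $\bar u$. However, the barrier of [10] is explicit, whereas (2.7) contains support functions of smoothed feasible sets. Evaluating one of these is itself a smoothed control problem. Theorem 3.2 shows that infinitely many state constraints do not obstruct a linear rate. It does not bound the arithmetic cost.

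### 3.2. Control constraints.

Let $\Omega\subset\mathbb R^d$ have measure one, and let $X:=L^2(\Omega)$. The box $\{|u|\le1\}$ has empty interior, so we fix $\delta\in(0,1]$ and consider its neighborhood
$$K:=\{u\in X:\ \|(|u|-1)^+\|<\delta\}\subset2\mathbb B,\qquad h_K(\theta)=\|\theta\|_{L^1}+\delta\|\theta\| .$$
The next lemma is a local, quantitative form of the obstruction in [12, 21]. We prove it by Lindeberg's replacement method.

**Lemma 3.4.** *Let $E\subset\Omega$ have measure $\nu>0$ and be partitioned into sets $E_1,\dots,E_n$ of equal measure. Let $\theta_0\in X$ vanish on $E$, let $\sigma>0$, and put $\Theta(z):=\theta_0+\sigma\sum_iz_i\mathbf 1_{E_i}$. Let $F$ be thrice differentiable on a closed subspace containing $\theta_0$ and all $\mathbf 1_{E_i}$, with $F\le h_K$ and $\|F'''\|\le\Lambda$. Then*
$$\max_{z\in\{\pm1\}^n}(h_K-F)(\Theta(z))\ge\frac{\sigma\nu}2-\frac{\Lambda\sigma^3\nu^{3/2}}{2\sqrt n}.$$

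*Proof.* Take independent random variables $\xi_i$ and $\xi_i'$. Let $\xi_i$ be uniform on $\{\pm1\}$. Let $\xi_i'$ equal $\pm2$ with probability $1/8$ each and $0$ otherwise. Both have mean $0$ and variance $1$, while $\mathbb E|\xi_i'|=1/2$ and $\mathbb E|\xi_i'|^3=2$.

The norm $\|\Theta(\xi)\|$ is deterministic, and Jensen's inequality gives $\mathbb E\|\Theta(\xi')\|\le\|\Theta(\xi)\|$. Comparing the $L^1$-norms, we obtain
$$\mathbb E\,h_K(\Theta(\xi))-\mathbb E\,h_K(\Theta(\xi'))\ge\sigma\nu/2 .$$
Now replace $\xi_i$ by $\xi_i'$, one index at a time, and expand $F\circ\Theta$ in $z_i$ around $0$. The terms of order at most two cancel in expectation. Since $\|\mathbf 1_{E_i}\|=\sqrt{\nu/n}$,
$$|\mathbb EF(\Theta(\xi))-\mathbb EF(\Theta(\xi'))|\le n\cdot\frac\Lambda6\,\sigma^3(\nu/n)^{3/2}(1+2).$$
Subtract the two estimates and use $\mathbb E(h_K-F)(\Theta(\xi'))\ge0$. ∎

**Theorem 3.5.** *Let $K$ be as above.*

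1. *Every self-concordant barrier function $f$ for $K$ has $N_f(1/8)=\infty$.*
2. *Let $X_n$ be the space of piecewise constant functions on $n$ cells of equal measure. Every self-concordant barrier function $f$ for $K\cap X_n$ in $X_n$ has $N_f(1/8)\ge\frac14\log_2n-6$.*
3. *Let $f$ be a self-concordant barrier function for $K$, let $(M_k)$ be a real sequence, and let $0<\varepsilon_k\to0$. For every $e$ in a dense $G_\delta$ subset of the unit sphere, all sequences $(x^k)\subset K$ with $f(x^k)\le M_k$ satisfy*
$$\limsup_{k\to\infty}\ \operatorname{gap}(x^k)/\varepsilon_k=\infty .$$

*Proof.* We may normalize $f$ as in Lemma 2.19. In (3) this only requires enlarging the $M_k$, and we take $M_k\ge0$.

(1) and (2). The support function of $K\cap X_n$ agrees with $h_K$ on $X_n$. In either case suppose $N:=N_f(1/8)<\infty$, and put $t:=2^{N+3}$. Apply Lemma 3.4 with $E=\Omega$, $\theta_0=0$, $\sigma=1$, $F=F_t$, and $\Lambda=16t^2$. For $z\in\{\pm1\}^n$ we have $h_K(\Theta(z))\le2$, so Lemma 2.19(3) gives $(h_K-F_t)(\Theta(z))\le3/8$. Hence $8t^2/\sqrt n\ge1/8$, that is, $N\ge\frac14\log_2n-6$. In case (1), $n$ is arbitrary, a contradiction.

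(3) Let $d_k:=h_K-h_{\{f\le M_k\}}$. For $p\in\mathbb N$ consider the closed cone
$$Z_p:=\{\theta:\ d_k(\theta)\le p\,\varepsilon_k\|\theta\|\text{ for all }k\}.$$
Suppose that $Z_p$ has an interior point. Then it has an interior point $\theta_0$ that vanishes on a set $E$ of measure $\nu>0$. Choose $\sigma>0$ with $\theta_0+\sigma\mathbb B\subset Z_p$. From the definition of the conjugate, $h_K-F_t\le d_k+M_k/t$. Lemma 3.4 therefore gives, for all $n,t,k$,
$$p\,\varepsilon_k(\|\theta_0\|+\sigma)+\frac{M_k}t\ge\frac{\sigma\nu}2-\frac{8t^2\sigma^3}{\sqrt n}.$$
Letting $n\to\infty$, then $t\to\infty$, and then $k\to\infty$ yields a contradiction.

So each $Z_p$ meets the unit sphere in a closed nowhere dense set. By Baire's theorem, the unit vectors outside $\bigcup_pZ_p$ form a dense $G_\delta$ set. For these vectors $d_k(e)/\varepsilon_k$ is unbounded, and $\operatorname{gap}(x^k)\ge d_k(e)$. ∎

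**Remark 3.6.** By Lemma 2.19(2), part (3) applies to all short-step sequences. It also applies to long-step methods such as LSM in [10]. If the Newton decrement of $f-\langle e,\cdot\rangle/\mu$ at $x$ is at most $1/4$, then $x$ minimizes this function up to an error less than $1$ [10, Lemma 2.23], and hence $f(x)\le f(0)+1+2/\mu$. Part (3) thus covers every sequence of such points whose parameters $\mu_k$ are bounded below by a prescribed positive sequence. By Lemma 2.17, a suitable barrier still yields convergence for every $e$, but no barrier yields a rate.
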